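\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Archive-based Recombination and the Generation Complexity\\
of Monotone Submodular Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary algorithms obtain the best possible approximation ratio for monotone
submodular functions when at most $B$ out of $n$ elements may be chosen, but the standard
approaches spend at least one generation per element. We determine how far recombination
can reduce the number of generations. For every constant $\eps>0$, we give a
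single-objective, comparison-based algorithm that finds a $(1-1/e-\eps)$-approximation with
high probability in $O(\log^2 n/\log\log n)$ generations of polynomial size. The result
extends to any fixed number of linear cost constraints. For $n^\delta\le B\le n^{1-\delta}$
with constant $\delta>0$, we prove a matching lower bound for every constant approximation
ratio. It holds for all algorithms whose offspring have a bounded number of parents and
whose operators are taken from a repertoire fixed in advance, as long as the number of
offspring per generation times the size of the repertoire is at most $2^{\sqrt B}$.
Selection and archives are unrestricted. With unbiased operators, three parents attain the
optimal bound, whereas two parents need $\Omega(\sqrt{B/\log n})$ generations of polynomial
size.
\end{abstract}

\section{Introduction}

Coverage, influence maximization and many other selection problems ask for the maximum of a
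monotone submodular function under a budget. If at most $B$ out of $n$ elements may be
chosen, the greedy algorithm gives a $(1-1/e)$-approximation~\cite{NWF78}, and polynomially
many function evaluations cannot guarantee a better constant~\cite{NW78}. Evolutionary
algorithms (EAs) based on Pareto optimization reach the same ratio~\cite{FN15}. They have
been extended to cost constraints~\cite{QSYT17}, with a ratio of $0.6174$ for a linear cost
function~\cite{LQ25}.

Neumann and Rudolph~\cite{NR24} showed that a single objective is enough if the budget is
raised step by step. Their $(1+\lambda)$-EA obtains a $(1-1/e)$-approximation in $B$
generations of $O(n\log n)$ offspring each. For cost constraints they add an archive and
obtain the ratio $(1-1/e)/2$. The offspring of one generation can be processed at the same
time, so the parallel running time of the $(1+\lambda)$-EA is the number of steps in which
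the budget is raised. This leads to the question of how fast an EA can raise its budget
without losing the guarantee.

Two lines of research bear on this question. Black-box complexity studies the power of
unbiased variation operators~\cite{LW12} and the effect of their arity, i.e., the number of
parents~\cite{DJKLWW11}. Lower bounds on the number of generations are known for
mutation-based algorithms~\cite{BLS14}. Recombination has been shown to save generations in
models of population genetics~\cite[Ch.~19]{MacKay03} and of evolvability~\cite{Kanade11}.
Adaptive complexity counts the rounds of an algorithm that may evaluate arbitrary sets.
Balkanski and Singer~\cite{BS18} proved that a constant ratio requires
$\Omega(\log n/\log\log n)$ rounds. For constant $\eps$, the algorithms
in~\cite{BRS19,EN19,FMZ19,CQ19} obtain the ratio $1-1/e-\eps$ in $O(\log n)$ rounds. They do
not answer our question. They work with numerical marginal gains, and they build a single
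query from the outcomes of polynomially many earlier ones. An EA has to assemble each
search point from a few parents.

We determine the number of generations up to a constant factor for every arity. The
following table gives the result for a constant ratio $0<\rho<1-1/e$, a uniform constraint
with $n^\delta\le B\le n^{1-\delta}$, and polynomially many offspring per generation.
Arbitrary operators are taken from a repertoire of polynomial size that is fixed in
advance.
\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}\hline
Parents & Arbitrary operators & Unbiased operators\\ \hline
$d=1$ & $\Theta(B)$ & $\Theta(B)$\\
$d=2$ & $\Theta(\log^2 n/\log\log n)$ & $\Omega(\sqrt{B/\log n})$\\
constant $d\ge3$ & $\Theta(\log^2 n/\log\log n)$ & $\Theta(\log^2 n/\log\log n)$\\ \hline
\end{tabular}
\end{center}
More generally, the answer for arbitrary operators and $2\le d\le n$ is $\Theta(g(n,d))$,
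where
\begin{equation}\label{eq:g}
g(n,d)=\frac{\log n}{\log\log n}\left(1+\frac{\log n}{\log d}\right).
\end{equation}
Thus the $(1+\lambda)$-EA of~\cite{NR24} is optimal among mutation-based algorithms, and
recombination is exponentially faster. With a bounded number of parents, however, every EA
in our model needs a factor of $\Omega(\log n)$ more than the adaptivity bound
of~\cite{BS18}. Additional objectives, diversity mechanisms and archives do not help.

The upper bound holds for every $B$ and also for any fixed number of linear cost
constraints. Our algorithm only compares function values, and it does so in only
$O(\log n/\log\log n)$ of its generations. As a by-product, it improves the $O(\log n)$
round bounds cited above and meets the lower bound of~\cite{BS18}. Comparisons have recently
been shown to give the ratio $1-1/e-\eps$ in polynomial time even under a matroid
constraint~\cite{Comp27}; our concern is the parallel time.

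We build on several known ideas. The algorithm combines best-of-a-sample
steps~\cite{MBKVK15}, evaluations along the prefixes of a random sequence~\cite{BRS19b}, and
Clarkson's reweighting method~\cite{Clarkson95} with a large multiplier as in~\cite{AKZ19}.
For linear constraints we use the enumeration techniques of~\cite{KST13,CK05}. The lower
bound uses hidden layers as in~\cite{BS18}. Its new ingredient is that each layer costs
$\Omega(\log n/\log d)$ generations even after the algorithm has identified it, and that this
work cannot be done ahead of time.

The paper is organized as follows. Section~\ref{sec:prelim} defines the problems and the
class of algorithms. Section~\ref{sec:upper} presents and analyzes our algorithm, and
Section~\ref{sec:lower} proves the lower bounds. We conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Let $U$ be a ground set of $n$ elements. We identify subsets of $U$ with strings in
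$\{0,1\}^n$, and an element with the set containing only this element. We write
$f(u\mid X)=f(X\cup u)-f(X)$. All statements are for sufficiently large $n$.

\begin{definition}
A function $f\colon 2^U\to\mathbb R_{\ge0}$ is \emph{monotone submodular} if
$f(u\mid X)\ge f(u\mid Y)\ge0$ for all $X\subseteq Y\subseteq U$ and $u\in U$.
\end{definition}

If $f$ is monotone submodular, then so is $\min\{f,F\}$ for every constant $F\ge0$. Its
marginal gain is $\min\{f(u\mid X),\max\{0,F-f(X)\}\}$, which does not increase with $X$.

\begin{definition}
A \emph{uniform constraint} requires $|X|\le B$ for an integer $1\le B\le n$. A \emph{linear
constraint} requires $\sum_{u\in X}c(u)\le B$ for given positive costs $c(u)$ and a budget
$B>0$. The largest value of a feasible set is denoted by $\OPT$. A feasible set of value at
least $\rho\cdot\OPT$ is a \emph{$\rho$-approximation}.
\end{definition}

We need the following refinement of the usual greedy inequality (compare
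\cite[Lemma~5]{JCZYC26}).

\begin{lemma}\label{L:min}
Let $f$ be monotone submodular, $X\subseteq P$, $O=\{o_1,\dots,o_k\}$, and
$a(o_i)=f(o_i\mid X\cup\{o_1,\dots,o_{i-1}\})$. Then
\[
f(X\cup O)\le f(P)+\sum_{o\in O}\min\{a(o),f(o\mid P)\}.
\]
\end{lemma}
\begin{proof}
We have $f(X\cup O)\le f(P\cup O)=f(P)+\sum_i f(o_i\mid P\cup\{o_1,\dots,o_{i-1}\})$. By
submodularity, the $i$th term is at most $a(o_i)$ and at most $f(o_i\mid P)$.
\end{proof}

\begin{definition}\label{def:ea}
An \emph{operator of arity $d$} assigns to each tuple of $d$ parent strings a probability
distribution on $\{0,1\}^n$. It may ignore some of its parents. An \emph{EA of arity $d$}
has an offspring number $\lambda$ and a finite \emph{repertoire} $\Phi$ of such operators,
which does not depend on $f$. It starts with the string $0^n$. In each \emph{generation} it
selects up to $\lambda$ pairs, each consisting of an operator from $\Phi$ and a tuple of
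strings present before this generation. The offspring are sampled independently and are
evaluated, whether feasible or not. No string is ever discarded. The selection may be
randomized and may depend in any way on all strings and function values seen before.
\end{definition}

This definition covers single- and multi-objective selection, island models and archives.
Random initialization is an operator that ignores its parents, and crossover followed by
mutation counts as one operator. The definition excludes operators that call $f$ internally.
A bound on $|\Phi|$ limits how much information can be passed to an operator through its
parameters. The bound that we use allows, for example, a mutation rate adapted with
polynomial precision. It excludes a separately learned rate for each bit.

An EA is \emph{comparison-based} if it uses the values of $f$ only by comparing them with
each other. An operator is \emph{unbiased}~\cite{LW12} if it commutes, in distribution, with
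permuting the bit positions and with taking the XOR with a fixed string. An \emph{unbiased EA
of arity $d$} is defined as above, except that it may use exactly the unbiased operators of
arity $d$. There are infinitely many of them, but a standard argument reduces them to a
finite repertoire.

\begin{lemma}\label{L:unbiased}
Every unbiased EA of arity $d$ can be simulated, generation by generation, with the following
$(n+1)^{2^{d-1}}$ \emph{elementary} operators. For parents $y_1,\dots,y_d$, divide the
positions into $2^{d-1}$ blocks according to which parents agree with $y_1$. An elementary
operator is given by one number in $\{0,\dots,n\}$ per block. It flips this many uniformly
chosen bits of $y_1$ in the block, or all of them if the block is smaller.
\end{lemma}
\begin{proof}
If a permutation $\sigma$ preserves the blocks, then the map
$z\mapsto y_1\oplus\sigma(z\oplus y_1)$ fixes all parents. Hence it preserves the offspring
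distribution of an unbiased operator. Conditional on the number of flips in each block, the
flipped positions are therefore uniform. The simulating EA draws these numbers itself and
selects the corresponding elementary operator.
\end{proof}

\section{EA with Archive and Union Crossover}\label{sec:upper}

\subsection{Algorithm}

We use two operators. \emph{One-bit mutation} flips one uniformly chosen bit. \emph{Union
crossover} returns the union of up to $q\ge2$ strings and has arity $q$. It can be carried out
by an unbiased operator of arity $q+1$: take $0^n$ as the first parent and flip every bit in
which some other parent differs from it. For $q=2$, one may equivalently apply the majority
vote crossover~\cite{FKKNNS16} to the two strings and $1^n$.

The first generation applies one-bit mutation $\lceil 2n\ln n\rceil$ times to $0^n$ and stores
the offspring in an \emph{archive}. Duplicates are kept as separate entries. With probability
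at least $1-n(1-1/n)^{2n\ln n}\ge1-1/n$, every element of $U$ occurs. We then call the archive
\emph{complete}.

Algorithm~\ref{alg:main} works with a list $A$ of $N$ archive entries, divided into non-empty
classes $A_1,\dots,A_m$. The classes have probabilities $\pi_1,\dots,\pi_m$ of sum at most
$1$. For a uniform constraint there is only one class, and $\pi_1=1$. Each entry $u$ has a
weight $w(u)$. A \emph{team} from $A_i$ consists of $r$ independent draws from $A_i$ with
probabilities proportional to the weights.

Each of the $T$ epochs adds up to $b$ elements to the current solution. They are the winners
of $b$ simultaneous tournaments. The $j$th tournament is evaluated on top of \emph{all
participants} of the tournaments before it, so it does not have to wait for their winners. In
addition, every archive entry that beats a reference team has its weight multiplied by a
factor $s>1$.

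\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE $w(u):=1$ for all $u\in A$
\FOR{$t:=1$ to $T$}
  \FOR{$j:=1$ to $b$, independently and in parallel}
    \STATE choose class $i$ with probability $\pi_i$ and draw a team $R_j$ from $A_i$;
           with the remaining probability let $R_j:=\emptyset$
  \ENDFOR
  \STATE create $p_j:=x_{t-1}\cup R_1\cup\dots\cup R_{j-1}$ for $j=1,\dots,b$
         \label{line:prefix}
  \STATE choose $J\in\{1,\dots,b\}$ uniformly, and draw a new team $R'_i$ from each class $A_i$
  \STATE create $p_j\cup u$ for all $j$ and $u\in R_j$, and $p_J\cup u$ for all $u\in A$
         \label{line:eval}
  \STATE for each $R_j\ne\emptyset$, let $u_j$ be an entry $u\in R_j$ that maximizes
         $f(p_j\cup u)$
  \STATE $V_t:=\bigcup_i\{u\in A_i: f(p_J\cup u)>f(p_J\cup v)\text{ for all }v\in R'_i\}$
  \STATE $w(u):=s\cdot w(u)$ for all $u\in V_t$
  \STATE create $x_t:=x_{t-1}\cup\{u_j:R_j\neq\emptyset\}$ \label{line:merge}
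\ENDFOR
\RETURN $x_T$
\end{algorithmic}
\caption{EA with archive and union crossover, input: $f,x_0,(A_i),(\pi_i),T,b,r,s$}
\label{alg:main}
\end{algorithm}

\subsection{Analysis}

We first count the generations.

\begin{lemma}\label{L:time}
With unions of up to $q$ strings, an epoch takes at most $2\lceil\log_q(rb+1)\rceil+1$
generations of at most $N+rb+1$ offspring each. Function values are compared only for the
offspring of one of these generations.
\end{lemma}
\begin{proof}
List $x_{t-1}$ and then the members of $R_1,\dots,R_b$. The list has at most $rb+1$ items. In
the $h$th generation we create, for each position, the union of the last $q^h$ items up to this
position, or of all of them if there are fewer. Each such string is a union of at most $q$
strings from the previous step. After $\lceil\log_q(rb+1)\rceil$ generations, all strings of
line~\ref{line:prefix} are present. Line~\ref{line:eval} takes one generation, and only its
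offspring are compared. Line~\ref{line:merge} is handled like line~\ref{line:prefix}.
\end{proof}

The next lemma is the core of the upper bound. If an epoch makes too little progress, then it
raises the weights of valuable elements of an optimal solution. This cannot happen often,
because the total weight grows slowly.

\begin{lemma}\label{L:core}
Let $f$ be monotone submodular and $K\ge0$. Let $O$ be a set of entries of $A$ with
$|O\cap A_i|\le K\pi_i$ for all $i$. Put $F=f(x_0\cup O)$ and $M=r+K/b$. Then
\begin{equation}\label{eq:core}
\E[\min\{f(x_T),F\}]\ge\left(1-e^{-T/M}-\frac{\ln N+Ts/r}{M\ln s}\right)F .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar f=\min\{f,F\}$. Define $a(o)$ as in Lemma~\ref{L:min} for $\bar f$ and $X=x_0$. These
numbers are non-negative and sum to at most $F$. Write $a(V)=\sum_{o\in O\cap V}a(o)$.

\paragraph{Progress in one epoch.}
Consider epoch $t$ and let $\Delta=\bar f(x_t)-\bar f(x_{t-1})$. Define
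\[
\gamma_j=\max_{u\in R_j}\bar f(u\mid p_j)\qquad\text{and}\qquad
\gamma'_i=\max_{v\in R'_i}\bar f(v\mid p_J),
\]
with $\gamma_j=0$ if $R_j=\emptyset$. A maximizer of $f$ also maximizes $\bar f$, so
$\gamma_j=\bar f(u_j\mid p_j)$ if $R_j\ne\emptyset$. The set $p_j$ contains $x_{t-1}$ and the
winners of the first $j-1$ tournaments. Adding the winners to $x_{t-1}$ one at a time and using
submodularity gives
\begin{equation}\label{eq:gain}
\Delta\ge\sum_{j=1}^b\gamma_j .
\end{equation}
Again by submodularity,
\begin{equation}\label{eq:prefix}
\bar f(p_J)-\bar f(x_{t-1})\le\sum_{j<J}\sum_{u\in R_j}\bar f(u\mid p_j)
\le r\sum_{j<J}\gamma_j\le r\Delta .
\end{equation}
Apply Lemma~\ref{L:min} with $P=p_J$. For $o\in V_t$ we bound the minimum by $a(o)$. For
$o\in A_i\setminus V_t$, the definition of $V_t$ gives $\bar f(o\mid p_J)\le\gamma'_i$. Together
with~\eqref{eq:prefix}, we obtain
\begin{equation}\label{eq:gap}
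F-\bar f(x_{t-1})\le r\Delta+K\sum_{i=1}^m\pi_i\gamma'_i+a(V_t).
\end{equation}
Condition on the earlier epochs, on $J$ and on $R_1,\dots,R_{J-1}$. This fixes $p_J$. With
probability $\pi_i$, the team $R_J$ is drawn in the same way as $R'_i$. Hence
$\sum_i\pi_i\gamma'_i$ and $\gamma_J$ have the same expectation. Since $J$ is uniform and
independent of $\gamma_1,\dots,\gamma_b$, inequality~\eqref{eq:gain} yields
\[
\E\Big[\sum_i\pi_i\gamma'_i\Big]=\frac1b\sum_{j=1}^b\E[\gamma_j]\le\frac{\E[\Delta]}{b}.
\]
Let $\Gamma_t=F-\E[\bar f(x_t)]$. Taking expectations in~\eqref{eq:gap} gives
$\Gamma_{t-1}\le M(\Gamma_{t-1}-\Gamma_t)+\E[a(V_t)]$, that is,
$\Gamma_t\le(1-1/M)\Gamma_{t-1}+\E[a(V_t)]/M$. As $M\ge1$ and $\Gamma_0\le F$, it follows that
\begin{equation}\label{eq:rec}
\Gamma_T\le e^{-T/M}F+\frac1M\,\E\Big[\sum_{t=1}^T a(V_t)\Big].
\end{equation}

\paragraph{Growth of the weights.}
Let $W_t$ be the total weight after epoch $t$, so $W_0=N$. Condition on $p_J$ and on the weights
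at the start of epoch $t$. The expectation of $w(V_t\cap A_i)/w(A_i)$ is the probability that one
further draw from $A_i$ is strictly better than all $r$ members of $R'_i$. By symmetry, this
probability is at most $1/(r+1)$. Therefore $\E[W_t]\le(1+s/r)\,\E[W_{t-1}]$, and
$\E[W_T]\le Ne^{Ts/r}$.

An entry that belongs to $k$ of the sets $V_t$ has final weight $s^k\le W_T$. Thus
$\sum_t a(V_t)\le F\log_s W_T$, and Jensen's inequality gives
\[
\E\Big[\sum_{t=1}^T a(V_t)\Big]\le F\,\frac{\ln N+Ts/r}{\ln s}.
\]
Inserting this into~\eqref{eq:rec} proves the lemma.
\end{proof}

For a constant $\eps>0$ we use the parameters
\begin{equation}\label{eq:param}
s=\lceil(\ln n)^{1/3}\rceil,\qquad r=s^2,\qquad
T_0=\left\lceil\frac{4\ln n}{\eps\ln\ln n}\right\rceil .
\end{equation}
Then $r=o(T_0)$. For $M\ge T\ge T_0$ and $N\le\lceil2n\ln n\rceil$, the last term
in~\eqref{eq:core} satisfies
\begin{equation}\label{eq:loss}
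\frac{\ln N+Ts/r}{M\ln s}\le\frac{\ln N}{T_0\ln s}+\frac1{s\ln s}\le\frac34\eps+o(1).
\end{equation}

\subsection{Uniform Constraint}

\begin{theorem}\label{thm:uniform}
Let $\eps>0$ be a constant and $2\le d\le n$. There is a comparison-based EA of arity $d$, with
two operators and $\lambda=O(n\log^2n)$, that finds a $(1-1/e-\eps)$-approximation for every
monotone submodular function and every uniform constraint within $O(g(n,d))$ generations with
probability $1-o(1)$. For $d\ge3$, the EA can be chosen to be unbiased.
\end{theorem}
\begin{proof}
Assume that the archive is complete. If $B<T_0$, we repeat the following step $B$ times,
starting from $x=0^n$: create $x\cup u$ for all archive entries $u$ and let $x$ be the best
offspring. This is the greedy algorithm, which has ratio $1-1/e$~\cite{NWF78}.

Otherwise, run Algorithm~\ref{alg:main} with $x_0=0^n$ and the whole archive as a single class.
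Let $b=\lfloor B/T_0\rfloor$ and $T=\lfloor B/b\rfloor$. Then $T_0\le T\le2T_0$, and $x_T$ is
feasible because $|x_T|\le Tb\le B$. Apply Lemma~\ref{L:core} with $K=B$, where $O$ contains one
entry for each element of an optimal solution. We have $T\le M\le T+r+1$ and hence
$e^{-T/M}=1/e+o(1)$. By~\eqref{eq:loss}, the ratio $f(x_T)/\OPT$ has expectation at least
$1-1/e-\eps$, even if an incomplete archive is counted as ratio $0$.

The ratio never exceeds $1$. So it is at least $1-1/e-2\eps$ with probability at least $\eps$. We
run $\lceil\ln n\rceil$ independent copies side by side. One of them succeeds with probability
$1-o(1)$, and replacing $\eps$ by $\eps/2$ gives the stated ratio.

Finally, $rb\le T_0b\le n$. The bounds on $\lambda$ and on the number of generations follow from
Lemma~\ref{L:time} with $q=d$, or with $q=d-1$ in the unbiased case.
\end{proof}

\subsection{Linear Constraints}

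Comparisons do not directly reveal the gain per unit of cost. We avoid this quantity by letting
only elements of similar cost compete in a tournament. The right mixture of cost classes is found
by trying polynomially many mixtures side by side.

\begin{theorem}\label{thm:linear}
Let $\eps>0$ and $D\in\mathbb N$ be constants. The statement of Theorem~\ref{thm:uniform} also
holds under $D$ simultaneous linear constraints, with $\lambda\le n^{C}$ for a constant
$C=C(\eps,D)$. The bounds do not depend on the costs or the budgets.
\end{theorem}
\begin{proof}
Let $\eps\le1/10$ and let $c_1,\dots,c_D$ be the cost functions. We show that the best feasible
string created has expected value at least $(1-1/e-7\eps)\OPT$. Independent copies and a
rescaling of $\eps$ then finish the proof as before. Assume that the archive is complete, and let
$X^*$ be an optimal solution.

\paragraph{Expensive elements.}
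Let $\nu=\lceil D^2/\eps^4\rceil$. In $O(1)$ generations the EA creates all unions of at most
$\nu$ archive entries. It uses each of them that leaves a positive remaining budget in every
constraint as a starting point $x_0$. If $|X^*|\le\nu$, then $X^*$ has been created and we are
done.

Otherwise, order $X^*$ greedily by marginal gain and consider the starting point $x_0$ that
consists of the first $\nu$ elements. Every other element $o$ of $X^*$ has
$f(o\mid x_0)\le\OPT/\nu$. Scale each cost function so that its remaining budget is $1$. Call an
element \emph{cheap} if all its scaled costs are at most $\eps^3/D$, and let $O$ be the set of
cheap elements of $X^*\setminus x_0$. At most $D^2/\eps^3$ elements of $X^*\setminus x_0$ are not
cheap. Hence
\[
F:=f(x_0\cup O)\ge(1-\eps)\OPT .
\]
If $O$ is empty, then $x_0$ is good enough. Otherwise, let $A$ consist of the cheap archive
entries, and represent each element of $O$ by one entry.

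\paragraph{Classes.}
For $u\in A$, let $\mu(u)$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, that is at
least $\max\{1/n,c_1(u),\dots,c_D(u)\}$. Then $\mu(u)\le2\eps^3/D$ and
$\sum_{o\in O}\mu(o)\le2(1+D)\le4D$. Let $H=\lceil4D/\eps\rceil$, and round each $c_\ell(u)$ up to
a multiple of $\mu(u)/H$. The rounded costs of $u$ are at most $\mu(u)$. The total rounded cost of
$O$ is at most $1+\eps$ in each constraint.

Two entries belong to the same class if they have the same $\mu$ and the same rounded costs. There
are $m\le(1+\log_2n)H^D=O(\log n)$ classes. We write $\mu_i$ and $\bar c_{\ell,i}$ for the values of
class $i$.

\paragraph{Mixtures.}
Let $T=T_0$, $b=2n$ and $K=Tb/(1-3\eps)$. For every vector $(z_1,\dots,z_m)$ of non-negative
integers with sum at most $(4D/\eps+1)m$, put
\[
k_i=\frac{\eps z_i}{m\mu_i}\qquad\text{and}\qquad\pi_i=\frac{k_i}{K}.
\]
The EA runs Algorithm~\ref{alg:main} for each starting point and each such vector with
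$\sum_i\pi_i\le1$. There are $2^{O(m)}=n^{O(1)}$ vectors, and all runs proceed side by side. The
bounds on $\lambda$ and on the number of generations follow from Lemma~\ref{L:time}.

Consider the vector with $z_i=\lceil|O\cap A_i|\,m\mu_i/\eps\rceil$. Its sum is at most
$(4D/\eps+1)m$, and
\[
|O\cap A_i|\le k_i\le|O\cap A_i|+\frac{\eps}{m\mu_i}.
\]
Since $\mu_i\ge1/n$, we get $\sum_ik_i\le2n\le K$, so this vector is tried. Since
$\bar c_{\ell,i}\le\mu_i$, we get $\sum_ik_i\bar c_{\ell,i}\le1+2\eps$ for every $\ell$.

\paragraph{Feasibility and value.}
In this run, the cost of $x_T\setminus x_0$ in constraint $\ell$ is at most the sum of the rounded
costs of the classes chosen for the $Tb$ tournaments. This is a sum of independent random variables
with values in $[0,2\eps^3/D]$. Its mean is at most $(1-3\eps)(1+2\eps)\le1-\eps$, and so its
variance is at most $2\eps^3/D$. By Chebyshev's inequality and a union bound over the constraints,
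$x_T$ is infeasible with probability at most $2\eps$.

Lemma~\ref{L:core} applies with $M=r+T/(1-3\eps)$, for which $e^{-T/M}\le1/e+3\eps+o(1)$.
Infeasible outcomes contribute at most $2\eps F$ to the left side of~\eqref{eq:core}.
Using~\eqref{eq:loss} and the probability of a complete archive, the expected ratio is at least
\[
\left(1-\tfrac1n\right)(1-\eps)\left(1-\tfrac1e-3\eps-\tfrac34\eps-2\eps-o(1)\right)
\ge1-\tfrac1e-7\eps .\qedhere
\]
\end{proof}

An algorithm that may evaluate arbitrary sets needs only one round of evaluations per epoch. This
gives the following consequence.

\begin{corollary}\label{cor:adaptive}
For constant $\eps>0$ and a constant number of linear constraints, a $(1-1/e-\eps)$-approximation
for a monotone submodular function can be found with probability $1-o(1)$ in
$O(\log n/\log\log n)$ adaptive rounds of polynomially many comparisons.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

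Throughout this section, $0<\rho\le1$ and $0<\delta<1/2$ are constants, and the constraint is
uniform with $n^\delta\le B\le n^{1-\delta}$. As this is a special linear constraint, the bounds
also apply to the problems of Theorem~\ref{thm:linear}.

\subsection{Reachable Search Points}

We draw all random decisions of an EA in advance. For every generation, each of its $\lambda$
offspring slots, every operator in $\Phi$ and every tuple of $d$ strings, we sample the offspring
that would be produced. Let $\omega$ consist of this table and the randomness used for selection.
Then $\omega$ is independent of $f$, and the run is determined by $\omega$ and $f$. Put
\[
Q=2n\lambda|\Phi| .
\]
During the first $n$ generations, at most $1+n\lambda\le Q$ strings are present. The following
lemma shows that few strings are reachable in a short time, even if selection has complete
knowledge of $f$.

\begin{lemma}\label{L:reach}
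Fix $\omega$, integers $t,h\ge0$, and a set $\mathcal P$ of at most $Q$ strings. There is a set
$\mathcal R$ that depends only on these data, has size at most $Q^{1+d+\dots+d^h}$, and has the
following property. For every $f$, if $\mathcal P$ is the set of strings present after generation
$t$, then all strings present after generation $t+h$ belong to $\mathcal R$.
\end{lemma}
\begin{proof}
Let $\mathcal R_0=\mathcal P$. Obtain $\mathcal R_j$ from $\mathcal R_{j-1}$ by adding all table
entries of generation $t+j$ whose parents lie in $\mathcal R_{j-1}$. Then
$|\mathcal R_j|\le|\mathcal R_{j-1}|+\lambda|\Phi||\mathcal R_{j-1}|^d\le Q|\mathcal R_{j-1}|^d$.
By induction, $\mathcal R=\mathcal R_h$ has the stated properties.
\end{proof}

\subsection{Arbitrary Recombination}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $L=\lfloor\delta\ln n/(2\ln\ln n)\rfloor$ and $h=\lfloor\ln B/(3\ln d)\rfloor$. For
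every EA of arity $d$ with $\lambda|\Phi|\le2^{\sqrt B}$, there is a monotone submodular function
for which the EA, with probability $1-o(1)$, finds no $\rho$-approximation within
\[
t_{\max}=L\,(h+1)=\Omega(g(n,d))
\]
generations.
\end{theorem}
\begin{proof}
We define a random function and show that, for every fixed $\omega$, the EA fails with probability
$1-o(1)$. The error term does not depend on $\omega$, so the theorem follows by averaging.

\paragraph{The instance.}
Put
\[
\eta=\frac\rho3,\qquad\kappa=\frac{\eta B}{L+1},\qquad p=\frac{\eta^2}{5(L+1)} .
\]
Let $U_0=U$. Obtain $U_{i+1}$ from $U_i$ by keeping each element independently with probability
$p$. For $0\le i\le L$ define
\[
f_i(S)=\min\Big\{B,\ \eta|S|+\min_{0\le j\le i}\big(j\kappa+|S\cap U_j|\big)\Big\},
\]
and let $f=f_L$. Note that $f_i$ depends only on $U_0,\dots,U_i$.

To see that $f$ is monotone submodular, it suffices to consider the inner minimum. Let $u\notin S$,
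and let $k$ be the largest index with $u\in U_k$. Adding $u$ raises the terms with $j\le k$ by $1$
and leaves the others unchanged. If $k=L$, the marginal gain is $1$. Otherwise it is
$\min\{1,\max\{0,\theta\}\}$, where $\theta$ is the smallest term with index above $k$ minus the
smallest term with index at most $k$. We have
\[
\theta=\min_{j>k}\ \max_{j'\le k}\Big((j-j')\kappa-|S\cap(U_{j'}\setminus U_j)|\Big),
\]
which does not increase with $S$.

Since $L=o(\ln n)$, we have $p\ge1/\ln n$. Hence $\E[|U_L|]=np^L\ge n^{1-\delta/2}\ge2B$. By the
Chernoff bound, $|U_L|\ge B$ with probability $1-o(1)$. In this case any $B$ elements of $U_L$ have
value $B$, and $\OPT=B$.

\paragraph{Information available to the EA.}
Call a set $S$ \emph{$i$-rich} if $|S|<B/\eta$ and $|S\cap U_i|>\kappa$. An $(i+1)$-rich set is
also $i$-rich. We claim that
\begin{equation}\label{eq:hide}
f(S)=f_i(S)\qquad\text{whenever $S$ is not $i$-rich.}
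\end{equation}
If $|S|\ge B/\eta$, both sides equal $B$. Otherwise, the term with $j=i$ is at most $(i+1)\kappa$,
while all terms with $j>i$ are at least $(i+1)\kappa$. This proves~\eqref{eq:hide}.

Let $\tau_i$ be the first generation that creates an $i$-rich string, with $\tau_i=\infty$ if this
does not happen within $t_{\max}$ generations. For finite $\tau_i$, let $\mathcal P_i$ be the set of
strings present after generation $\tau_i$. As $t_{\max}\le n$, we have $|\mathcal P_i|\le Q$.
By~\eqref{eq:hide}, the runs on $f$ and on $f_i$ see the same values until an $i$-rich string has
been created. So they create the same strings up to and including generation $\tau_i$. Consequently,
$\tau_i$ and $\mathcal P_i$ are determined by $U_0,\dots,U_i$.

\paragraph{Time per layer.}
Let $i<L$ and condition on $U_0,\dots,U_i$. If $\tau_i=\infty$, then $\tau_{i+1}=\infty$. Otherwise,
apply Lemma~\ref{L:reach} with $t=\tau_i$ and $\mathcal P=\mathcal P_i$. The resulting set
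$\mathcal R$ is fixed by the conditioning, whereas $U_{i+1}$ is still a random sample of $U_i$. We
have $1+d+\dots+d^h\le2d^h\le2B^{1/3}$ and $\log_2Q\le2\sqrt B$. Therefore
\[
\log_2|\mathcal R|\le4B^{5/6}\le\kappa/2 .
\]
For a fixed $S$ with $|S|<B/\eta$, Markov's inequality applied to $4^{|S\cap U_{i+1}|}$ gives
\[
\Prob\{|S\cap U_{i+1}|>\kappa\}\le4^{-\kappa}(1+3p)^{B/\eta}\le4^{-\kappa}e^{3\kappa/5}
\le2^{-\kappa}.
\]
With probability at least $1-2^{-\kappa/2}$, the set $\mathcal R$ thus contains no $(i+1)$-rich
string. In this case $\tau_{i+1}\ge\tau_i+h+1$, whatever the EA learns in or after generation
$\tau_i$.

\paragraph{Total time.}
By a union bound, $\tau_{i+1}\ge\tau_i+h+1$ holds for all $i<L$ with probability at least
$1-L2^{-\kappa/2}=1-o(1)$. Since $\tau_0\ge1$, we then have $\tau_L>t_{\max}$. Every feasible
string $S$ present after $t_{\max}$ generations has $|S|\le B<B/\eta$ and is not $L$-rich. Hence
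$|S\cap U_L|\le\kappa$ and
\[
f(S)\le\eta B+L\kappa+\kappa=2\eta B<\rho B .\qedhere
\]
\end{proof}

By Lemma~\ref{L:unbiased}, Theorem~\ref{thm:lower} applies to all unbiased EAs with polynomial
$\lambda$ and arity $2\le d\le\frac13\log_2B$.

\subsection{Mutation and Unbiased Two-Parent Crossover}

Weaker operators need polynomially many generations, and this already happens for linear functions.
The first bound below is in the spirit of~\cite{BLS14}. The second is a rigorous form of the
square-root speed limit for recombination described in~\cite[Ch.~19]{MacKay03}.

\begin{theorem}\label{thm:weak}
Let $\lambda$ be polynomial in $n$. For each of the following EAs there is a function
$f(S)=|S\cap O|$ with $|O|=B$ for which, with probability $1-o(1)$, finding a $\rho$-approximation
takes\\
a) $\Omega(B)$ generations, if the EA has arity $1$ and $|\Phi|$ is polynomial in $n$;\\
b) $\Omega(\sqrt{B/\log n})$ generations, if the EA is unbiased and has arity $2$.
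\end{theorem}
\begin{proof}
a) Let $Q\le n^C$ for a constant $C$. Fix $\omega$ and choose $O$ uniformly at random. By
Lemma~\ref{L:reach}, the strings of the first $t$ generations lie in a fixed set of size at most
$n^{C(t+1)}$. A fixed feasible string contains at least $\rho B$ elements of $O$ with probability at
most $2^B(B/n)^{\rho B}\le2^Bn^{-\delta\rho B}$. For $t+1\le\delta\rho B/(2C)$, the success
probability is therefore at most $2^Bn^{-\delta\rho B/2}=o(1)$. The claim follows by averaging.

b) Fix any $O$. Let $v_u=1-B/n$ for $u\in O$ and $v_u=-B/n$ otherwise. Then $\sum_uv_u=0$ and
$\sum_uv_u^2\le B$. For a string $x$, put $\hat x_u=2x_u-1$ and
\[
\psi(x)=|x\cap O|-\frac Bn|x|=\frac12\sum_uv_u\hat x_u .
\]
By Lemma~\ref{L:unbiased}, we may assume that all operators are elementary. Suppose that $z$ is
obtained from parents $x$ and $y$ by flipping in $x$ a fraction $\alpha$ of the bits where the parents
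agree and a fraction $\beta$ of the bits where they differ. An empty block is given fraction $0$.
Checking both kinds of positions shows that
\[
\E[\hat z]=(1-\alpha-\beta)\,\hat x+(\beta-\alpha)\,\hat y .
\]
Since $|1-\alpha-\beta|+|\beta-\alpha|=\max\{|1-2\alpha|,|1-2\beta|\}\le1$, we get
$|\E[\psi(z)]|\le\max\{|\psi(x)|,|\psi(y)|\}$.

Suppose that the bits were instead flipped independently, with probabilities $\alpha$ and $\beta$.
The expectation of $\psi(z)$ would be the same. The prescribed numbers of flips are the modes of the
two binomial distributions, so they would occur together with probability at least $(n+1)^{-2}$.
Conditioning on this event gives the elementary operator. Hoeffding's inequality therefore yields,
for $\zeta=\sqrt{2B\ln(n\lambda)}$,
\[
\Prob\{|\psi(z)-\E[\psi(z)]|>\zeta\}\le2(n+1)^2e^{-2\zeta^2/B}=2(n+1)^2(n\lambda)^{-4}.
\]
With probability $1-o(1)$, no such deviation occurs in the first $n$ generations. As $\psi(0^n)=0$,
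all strings present after $t\le n$ generations then satisfy $|\psi|\le t\zeta$. A $\rho$-approximation
has $\psi\ge\rho B-B^2/n\ge\rho B/2$. It requires
$t\ge\rho B/(2\zeta)=\Omega(\sqrt{B/\log n})$.
\end{proof}

By \cite[Theorem~2]{NR24}, the $(1+\lambda)$-EA with standard bit mutation, a budget raised by one in
each generation and $\lambda=O(n\log n)$ finds a $(1-1/e)$-approximation in $B$ generations with
probability $1-o(1)$. Together with Theorems~\ref{thm:uniform}, \ref{thm:lower} and~\ref{thm:weak},
this gives the classification stated in the introduction.

\begin{corollary}\label{cor:main}
Let $0<\rho<1-1/e$ and $0<\delta<1/2$ be constants, and consider a uniform constraint with
$n^\delta\le B\le n^{1-\delta}$. With polynomially many offspring per generation, the number of
generations needed to find a $\rho$-approximation for every monotone submodular function with
probability at least $1/2$ is\\
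a) $\Theta(B)$ for arity $1$ and $\Theta(g(n,d))$ for arity $2\le d\le n$, for EAs with a repertoire
of polynomial size;\\
b) $\Theta(B)$ for arity $1$, $\Omega(\sqrt{B/\log n})$ for arity $2$, and
$\Theta(\log^2n/\log\log n)$ for every constant arity $d\ge3$, for unbiased EAs.
\end{corollary}

\section{Conclusions}\label{sec:concl}

A single-objective EA can raise its budget in only $O(\log n/\log\log n)$ steps and still obtain the
ratio $1-1/e-\eps$ for monotone submodular functions, for every constant $\eps>0$. It needs a weighted
archive, tournament selection and union crossover. With a bounded number of parents, each step takes
$O(\log n)$ generations. For $n^\delta\le B\le n^{1-\delta}$ and the class of algorithms in
Theorem~\ref{thm:lower}, the product of these two bounds is optimal. Learning which elements are useful
cannot be overlapped with assembling them to save more than a constant factor.

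Our results are asymptotic, and we have not tested the algorithm experimentally. For linear
constraints, the degree of the polynomial that bounds $\lambda$ grows quickly with $1/\eps$ and $D$. We
have not treated the non-linear cost functions or the approximately submodular objectives considered
in~\cite{NR24}. It would also be interesting to know whether a standard genetic algorithm with
three-parent recombination achieves a polylogarithmic number of generations without explicit weights.

\end{document}
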